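# Connected Clustering under Arbitrary Symmetric Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connected facility location charges each cluster the $\ell_1$ norm of its assignment distances. The connected minimum sum of radii problem of An and Kao charges the $\ell_\infty$ norm. We study the problem in which all clusters are charged by one arbitrary monotone symmetric norm. The task is to open at most $k$ facilities in a metric space, assign $n$ clients to them, and join them by a Steiner tree, minimizing the sum of the cluster norms, the opening costs, and the tree cost.

We give a randomized $O(\log\log n)$-approximation for every such norm, given by a value oracle. The best previous ratio was $O(\log^2 n)$, and it required that there be no tree and no opening costs. We also give a deterministic constant-factor approximation for Orlicz–Lorentz norms, which include all $\ell_p$ norms and all ordered norms. Finally, we show that for general norms the configuration LP has integrality gap $\Omega(\log\log n)$.

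**Keywords and phrases** connected facility location, minimum sum of radii, symmetric norms, approximation algorithms, integrality gap

## 1 Introduction

In a connected clustering problem we open facilities, assign each client to one of them, and buy a Steiner tree joining the open facilities. The known variants differ in what a cluster pays. In connected facility location it pays the sum of its assignment distances, and constant-factor approximations are known with or without a bound on the number of facilities [9, 15]. On a shared medium the longest distance matters more. This led An and Kao [2] to introduce the connected minimum sum of radii problem, for which they gave a 5.542-approximation.

These two objectives are the extremes of one family, since every monotone symmetric norm lies between $\ell_\infty$ and $\ell_1$ after normalization. The norms in between describe a medium that is partly shared: an additional client costs something, but less than it would on its own. It is natural to ask whether the whole family can be approximated as well as its two ends.

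Little is known about this even without the tree. With at most $k$ centers, the two ends are $k$-median [5] and minimum sum of radii [6], and the latter now has a PTAS [7]. Herold, Kipouridis, and Spoerhase [11] introduced the problem for a general norm $f$ under the name $(f,L_1)$-clustering. They obtained a constant factor for top-$\ell$ norms and $\tilde O(\sqrt n)$ in general, and later improved the general bound to $O(\log^2 n)$ [12]. We are not aware of an earlier constant factor for all ordered norms, or for $\ell_p$ with $1<p<\infty$.

### Our results and techniques

We call the common generalization, with a Steiner tree, opening costs, and a cardinality bound, the *connected minimum sum of norms* problem. Let $n$ be the number of clients.

▶ **Theorem 1.** *For every monotone symmetric norm given by a value oracle, a randomized algorithm computes an $O(\log\log n)$-approximate solution to the connected minimum sum of norms problem in expected polynomial time.*

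The ratio becomes constant for *Orlicz–Lorentz norms*, defined in Section 2. They include the $\ell_p$, top-$\ell$, ordered, and Orlicz norms.

▶ **Theorem 2.** *For every Orlicz–Lorentz norm, given by its weights and an oracle for its Orlicz function, a deterministic polynomial-time algorithm computes an $O(1)$-approximate solution. The constant does not depend on the norm.*

Neither algorithm violates the bound $k$, so both apply to $(f,L_1)$-clustering. The difference between the two theorems is forced by the relaxation.

▶ **Theorem 3.** *There are monotone symmetric norms for which the configuration LP has integrality gap $\Omega(\log\log n)$, even on ultrametrics with no opening costs, no tree cost, and no cardinality bound.*

Throughout, all facilities use the same norm, so the facility-dependent multipliers of [2] are not covered. We make no attempt to optimize constants. Whether a stronger method gives a constant factor for all symmetric norms remains open.

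Our LP combines the rooted cut constraints of [2, 9] with an enumeration of sorted distance profiles, as in minimum-norm optimization [4]. We select proxy clients by standard filtering [9, 14] and build the tree on them, as An and Kao do. Three steps need new arguments.

The first is the assignment under a general norm. As in the algorithm of Abbasi et al. [1] for submodular facility location, we sample from the LP for $O(\log\log n)$ rounds and serve the remainder crudely. However, a few leftover clients from each cluster may cost as much as all the clients. We therefore first group the clients into *pieces* that a sampled cluster can absorb whole, and whose separate costs total only $\mathrm{polylog}(n)$ times the optimum.

The second is the assignment under an Orlicz–Lorentz norm. We use dual ascent in the style of [6, 13], followed by two prunings in different orders: one by the scale of the norm and one by radius.

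The third is the bound $k$. As in [5], we close surplus centers whose nearest neighbors stay open. We show that a greedy search either closes enough centers cheaply or finds a valid inequality that the LP point violates. This fits the round-or-cut framework [3].

### Organization of this paper

Section 2 defines the problem and collects facts about norms. Section 3 describes the algorithm, and Section 4 proves Theorems 1 and 2. Section 5 proves Theorem 3.

## 2 Preliminaries

The input consists of disjoint sets $F$ of facilities and $D$ of $n$ clients, and a metric $d$ on $V:=F\cup D$ in which points may be co-located. It also contains opening costs $o_i\ge 0$, a parameter $M\ge0$, an integer $k\ge1$, and a norm $f$ on $\mathbb R^n$. The norm is *symmetric* (invariant under permuting coordinates) and *monotone* (nondecreasing in the absolute value of each coordinate).

A solution consists of a set $S\subseteq F$ with $|S|\le k$, an assignment $\varphi\colon D\to S$, and a tree $T$ in $V$ containing $S$. Write $d(i,C)$ for the vector $(d(i,j))_{j\in C}$. The cost of the solution is
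$$\sum_{i\in S}\Big(o_i+f\big(d(i,\varphi^{-1}(i))\big)\Big)+M\sum_{e\in T}d_e .$$
The minimum cost is denoted by $\mathsf{OPT}$. By scaling all costs we assume $f(1,0,\dots,0)=1$, so that $\|v\|_\infty\le f(v)\le\|v\|_1$. We treat norm evaluations as exact; constant-factor estimates would change only the constants.

### Notations

Short vectors are padded with zeros, and $f$ is applied to a long vector through its $n$ largest entries. For $U\subseteq V$, let $\delta(U)$ be the set of edges with exactly one end in $U$. Let $\psi(m)$ be the norm of a vector of $m$ ones.

▶ **Observation 4.** *Let $v,v'$ be nonnegative vectors.*

(a) *Their concatenation has norm at most $f(v)+f(v')$.*

(b) *If $a$ is a positive integer and $|\{j:v_j>\tau\}|\le a\,|\{j:v'_j>\tau\}|$ for all $\tau\ge0$, then $f(v)\le a f(v')$.*

(c) *The ratio $\psi(m)/m$ is nonincreasing. Hence $\psi(m')\le(1+m'/m)\psi(m)$ for all $m,m'\ge1$.*

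**Proof.** Part (a) is the triangle inequality. For (b), sort $v$ and split its positions by residue modulo $a$. Each part is dominated by the sorted $v'$. For (c), the vector of $m+1$ ones is $(m+1)/m$ times the average of the vectors obtained by zeroing one of its entries. ◀

Let $w_1\ge\dots\ge w_n\ge0$ with $w_1>0$. Put $W(m):=w_1+\dots+w_m$, interpolated linearly to a concave function. The *ordered norm* with these weights is
$$\Lambda(v):=\sum_s w_s v^{\downarrow}_s=\int_0^\infty W\big(|\{j:v_j>\tau\}|\big)\,d\tau, \tag{1}$$
where $v^\downarrow$ is the nonnegative vector $v$ sorted in nonincreasing order.

Let $G\colon[0,\infty)\to[0,\infty)$ be convex and not identically zero, with $G(0)=0$. The *Orlicz–Lorentz norm* is
$$f(v):=\inf\{\theta>0:\Lambda(G(v/\theta))\le1\},$$
where $G$ acts entrywise. Taking $G(a)=a$ gives the ordered norms. Taking $w\equiv1$ gives the Orlicz norms, including $\ell_p$.

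Let $g_\theta(a):=\theta\, G(a/\theta)$. This is nondecreasing in $a$ and nonincreasing in $\theta$. We have
$$f(v)\le\theta+\Lambda(g_\theta(v))\ \text{ for all }\theta>0,\qquad \Lambda(g_\theta(v))\le\theta\ \text{ if }\theta\ge f(v). \tag{2}$$
The first inequality follows from $G(a/\lambda)\le G(a)/\lambda$ with $\lambda=1+\Lambda(G(v/\theta))$. The second follows from the definition of $f$.

## 3 Approximation Algorithm

The algorithm guesses a facility $t$ of an optimal solution and a power of two $B$ with $\mathsf{OPT}\le B<2\,\mathsf{OPT}$. It returns the cheapest solution found over all guesses. If $\mathsf{OPT}=0$, a sufficiently small $B>0$ forces the solution found to have cost zero.

The *radii* are the numbers $2^\ell B/n$ for $0\le\ell<L$, where $L:=\lceil\log_2 n\rceil+2$. When $d(i,j)\le2B$, let $\bar d(i,j)$ be the smallest radius that is at least $d(i,j)$. Then $\bar d(i,j)\le 2d(i,j)+B/n$.

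A *profile* is a nonincreasing sequence $p=(p_0,\dots,p_{\lfloor\log_2n\rfloor})$ whose entries are radii or zero. We identify it with the vector containing $2^s$ copies of $p_s$ for each $s$. There are at most $2^{2L}=O(n^2)$ profiles.

▶ **Observation 5.** *Every sorted vector $v$ of at most $n$ radii is dominated by a profile $p$ with $f(p)\le2f(v)$.*

**Proof.** Take $p_s:=v_{2^s}$ and apply Observation 4(b) with $a=2$. ◀

A *configuration* $c=(i_c,p_c)$ consists of a facility and a profile. Each positive entry $p_s$ of its profile is a *slot* $\sigma\in c$, with facility $i_\sigma:=i_c$, radius $r_\sigma:=p_s$, and capacity $n_\sigma:=2^s$.

The LP has a variable $x_c$ for each configuration, $y_e$ for each edge, and $z_{j\sigma}$ whenever $d(i_\sigma,j)\le r_\sigma$. All variables lie in $[0,1]$. We write $x_\sigma:=x_c$ for $\sigma\in c$, and $x(F'):=\sum_{c:\,i_c\in F'}x_c$. The constraints are
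$$\begin{aligned}
&\textstyle\sum_\sigma z_{j\sigma}=1 &&\forall j, &&(3)\\
&\textstyle\sum_{\sigma\in c} z_{j\sigma}\le x_c &&\forall j,\,c, &&(4)\\
&\textstyle\sum_j z_{j\sigma}\le n_\sigma x_\sigma &&\forall \sigma, &&(5)\\
&\textstyle\sum_{e\in\delta(U)}y_e\ge\sum_{\sigma:\,i_\sigma\in U}z_{j\sigma} &&\forall j,\ U\subseteq V\setminus\{t\}, &&(6)\\
&x(F)\le k, && &&(7)\\
&\textstyle\sum_c\big(o_{i_c}+f(p_c)\big)x_c+M\sum_e d_ey_e\le6B. && &&(8)
\end{aligned}$$

Consider a solution of cost at most $B$ that opens $t$. Applying Observation 5 to the rounded distances of each cluster encodes it as a 0/1 point satisfying (3)–(8). Let $\mathcal P$ be the convex hull of these points.

We run the ellipsoid method on $\mathcal P$. Suppose every query is answered with an inequality that is valid for $\mathcal P$ and violated by the query point. Then the method stops after polynomially many queries and correctly concludes that $\mathcal P$ is empty [8, Theorem 6.4.1]. Constraints (3)–(8) can be separated in polynomial time, using minimum cuts for (6).

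From now on, $(x,y,z)$ is a query point satisfying (3)–(8). We will either cut it off or round it.

### Opening facilities

Let $R_j$ be the smallest number such that the slots with $d(i_\sigma,j)\le R_j$ carry at least $3/4$ of the $z$-mass of $j$. Scan the clients in nondecreasing order of $R_j$. Make $j$ a *proxy* unless an earlier proxy lies within distance $8R_j$, and let $\Pi$ be the set of proxies. Every client $j$ then has a proxy $\pi(j)$ with
$$d(j,\pi(j))\le8R_j\qquad\text{and}\qquad R_{\pi(j)}\le R_j.$$

For $\pi\in\Pi$, let $\Delta_\pi$ be the distance to the nearest other proxy, or $\infty$ if there is none. Note that $\Delta_\pi>8R_\pi$. Define
$$F_\pi:=\{i\in F:d(i,\pi)<\Delta_\pi/2\},\qquad N_\pi:=\{j\in D:d(j,\pi)\le\Delta_\pi/4\}.$$
The sets $F_\pi$ are pairwise disjoint, as are the sets $N_\pi$. By (4), the facilities within distance $R_\pi$ of $\pi$ have $x$-mass at least $3/4$. Let $i_\pi$ be the cheapest of them to open.

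If $|\Pi|\le k$, we set $Z:=\emptyset$ and open every $i_\pi$. Otherwise we must close $K:=|\Pi|-k$ proxies.

A *move* is a pair $(i,Y)$ with $i\in F$, $Y\subseteq\Pi$, and $1\le|Y|\le K$, such that $\Delta_\pi/2\le d(i,\pi)\le2B$ for all $\pi\in Y$. Its vector contains $|N_\pi|$ copies of $\bar d(i,\pi)$ for each $\pi\in Y$. Its *price* is the norm of this vector. Set $\eta:=20$ for Orlicz–Lorentz norms and $\eta:=20(2+\ln L)$ in general.

**Algorithm 1** Selecting proxies that can be closed.

1. Set $Z:=\emptyset$.
2. While $|Z|<2K$, look for a move $(i,Y)$ with $Y\cap Z=\emptyset$ whose sorted vector is dominated by a profile $p$ with $f(p)\le2\eta B|Y|/K$.
   - If there is one, select it and add $Y$ to $Z$.
   - If there is none, stop and answer the query with the inequality
$$\sum_{\pi\in\Pi\setminus Z}x(F_\pi)\ \ge\ |\Pi\setminus Z|-K/2. \tag{9}$$

The search takes polynomial time. Fix $i$ and $p$, and process the eligible proxies in nonincreasing order of $\bar d(i,\pi)$. A dynamic program stores the number of proxies chosen and the total size of their sets $N_\pi$. It may add $\pi$ if the new total is at most the number of entries of $p$ that are at least $\bar d(i,\pi)$.

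Suppose Algorithm 1 reaches $|Z|\ge2K$. Take a minimum spanning tree $T_\Pi$ of $\Pi$ and color it properly with two colors. *Close* the proxies of $Z$ that have the color more frequent in $Z$. Open $S:=\{i_\pi:\pi\text{ is not closed}\}$.

### Forming tentative clusters

We next cluster the clients without regard to $S$, using the lifted distances
$$d^+(i,j):=\max\{d(i,j),\,R_j,\,B/n\}.$$
They satisfy
$$d^+(i',j)\le d^+(i,j)+d^+(i,j')+d^+(i',j'). \tag{10}$$
A *tentative cluster* is a pair $(i,C)$ with $i\in F$ and $C\subseteq D$, and it costs $f(d^+(i,C))$. We want to cover $D$ cheaply by any number of tentative clusters.

Let $z'_{j\sigma}:=z_{j\sigma}$ if $d(i_\sigma,j)\ge R_j$, and $z'_{j\sigma}:=0$ otherwise. Then
$$\sum_\sigma z'_{j\sigma}\ge\tfrac14,\qquad\text{and}\qquad z'_{j\sigma}>0\ \Rightarrow\ d^+(i_\sigma,j)\le r_\sigma. \tag{11}$$

**General norms.** Give each client $j$ a *type* $(r,a,b)$ as follows, where mass refers to the values $z'_{j\sigma}$.

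- Let $r$ be the smallest radius whose slots carry mass at least $1/(8L)$. By (11), the slots of radius at least $r$ carry mass at least $1/8$.
- Let $a$ be a median capacity among the slots of radius at least $r$. Those of capacity at least $a$ carry mass at least $1/16$, and so do those of capacity at most $a$.
- Let $b$ be a capacity such that the slots with radius exactly $r$ and capacity exactly $b$ carry mass at least $1/(8L^2)$.

Within each type $(r,a,b)$, choose a maximal set of *representatives* at pairwise distances greater than $2r$. Attach each client of the type to a representative within distance $2r$. Cut the clients attached to a representative into *pieces* of size exactly $a$ and at most one smaller piece.

For a piece $Q$ of type $(r,a,b)$, write $r_Q:=r$ and put
$$\xi_{Q\sigma}:=\frac1{|Q|}\sum_{j\in Q}z'_{j\sigma}\quad\text{if }r_\sigma\ge r\text{ and }n_\sigma\ge a,$$
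and $\xi_{Q\sigma}:=0$ otherwise. By (4), $\sum_{\sigma\in c}\xi_{Q\sigma}\le x_c$, so the following procedure is well defined.

**Algorithm 2** Tentative clusters for a general norm.

1. Perform $\lceil128\ln L\rceil$ independent rounds. In each round, do the following independently for every configuration $c$.
   - Sample $c$ with probability $x_c$. If it is not sampled, skip it.
   - Each piece $Q$ independently applies to at most one slot of $c$, choosing $\sigma$ with probability $\xi_{Q\sigma}/x_c$.
   - A slot $\sigma$ accepts all its applicants if they contain at most $3n_\sigma$ clients in total, and accepts none otherwise.
   - The accepted clients form a tentative cluster with center $i_c$.
2. Each piece $Q$ that was never accepted forms its own tentative cluster. Its center is a facility within distance $r_Q$ of its representative.

**Orlicz–Lorentz norms.** A *star* is a triple $X=(i,\theta,C)$ with $i\in F$, $C\subseteq D$, and $\theta=2^\ell B/n\le 2n\max d^+$ for some integer $\ell\ge0$.

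For each $j\in C$, round $g_\theta(d^+(i,j))$ up to an integer power of two, leaving zero unchanged. Clients with the same rounded value form a *block* $\beta$, and $u_\beta$ denotes that value. Define
$$\operatorname{cost}(X):=\theta+\sum_\beta u_\beta W(|\beta|).$$
Let $r_X:=\max_{j\in C}d^+(i,j)$. The *outer block* of $X$ is the block of a client attaining $r_X$.

Given values $\alpha_j\ge0$, call a block $\beta$ *paid* if
$$\alpha(\beta)\ge u_\beta W(|\beta|)\qquad\text{and}\qquad \alpha_j\ge u_\beta w_{|\beta|}\ \text{ for all }j\in\beta.$$
Call a star *paid* if all its blocks are paid and $\alpha(C)\ge\operatorname{cost}(X)$.

**Algorithm 3** Tentative clusters for an Orlicz–Lorentz norm.

1. Start with all clients *active* and $\alpha_j=B/n^2$. Repeat the following phase until no client is active. While some paid star contains an active client, record that star and *freeze* its active clients. Then double $\alpha_j$ for every client that is still active.
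2. Scan the recorded stars in nonincreasing order of $\theta$, and greedily select a family $\mathcal M$ with disjoint client sets. Every recorded star $X$ then has a *partner* $X'\in\mathcal M$ with $\theta_{X'}\ge\theta_X$ and a client $j_X\in C_X\cap C_{X'}$. For $X\in\mathcal M$, take $X'=X$ and let $j_X$ attain $r_X$. Call $X$ *far* if $d^+(i_{X'},j_X)\ge r_X$, and *near* otherwise.
3. Scan the near stars in nonincreasing order of $r_X$, and greedily select a family $\mathcal N$ with disjoint outer blocks. For every near star $X$ there is then a star $X''\in\mathcal N$ with $r_{X''}\ge r_X$ whose outer block meets that of $X$.
4. Create one initially empty tentative cluster at the facility of each star of $\mathcal M$. Place the clients frozen by each recorded star $X$ as follows.
   - If $X$ is far, put them in the cluster of $X'$, and *book* them to the block of $X'$ containing $j_X$.
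   - If $X$ is near, put them in the cluster of the partner of $X''$, and book them to the outer block of $X''$.

To carry out the search in Step 1, fix $i$ and $\theta$ and group all clients by rounded value. Sort each group by nonincreasing $\alpha_j$, with active clients first. In each group take the nonempty paid prefix maximizing $\alpha(\beta)-u_\beta W(|\beta|)$, if there is one. Any paid block can be replaced by the prefix of the same size, so this finds a suitable star whenever one exists.

### Assigning the clients and connecting the facilities

Remove duplicate clients from the tentative clusters, and remove all clients of $\bigcup_{\pi\in Z}N_\pi$. Give each remaining client $j$ of a cluster $(i,C)$ the *allowance* $\rho_j:=d^+(i,j)$.

For each selected move $(i,Y)$, add the cluster $(i,\bigcup_{\pi\in Y}N_\pi)$, with allowance $\rho_j:=\bar d(i,\pi)$ for $j\in N_\pi$. The clusters now partition $D$.

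In each nonempty cluster, take a client of smallest allowance. Assign the whole cluster to the facility of $S$ nearest to that client.

The tree $T$ consists of a minimum spanning tree $T_\Pi$ of $\Pi$ and the edges $(\pi,i_\pi)$ for $i_\pi\in S$. If $|\Pi|=1$, then $T$ is the single open facility.

## 4 Analysis

### Feasibility of the solution

We first show that a solution which avoids many of the sets $F_\pi$ yields a cheap move.

▶ **Lemma 6.** *Suppose a solution of cost at most $B$ opens no facility of $F_\pi$ for at least $K/2$ proxies $\pi\in\Pi\setminus Z$. Then some move $(i,Y)$ with $Y\cap Z=\emptyset$ has price at most $\eta B|Y|/K$.*

**Proof.** Let $\Pi_0$ consist of exactly $\lceil K/2\rceil\le K$ such proxies. For a facility $i$ of the solution and $\pi\in\Pi_0$, let $\gamma_{i\pi}$ be the fraction of $N_\pi$ assigned to $i$.

If $j\in N_\pi$ is assigned to $i$, then $d(j,\pi)\le\Delta_\pi/4\le d(i,\pi)/2$. Hence $d(i,\pi)\le2d(i,j)\le2B$, and $\bar d(i,\pi)\le4d(i,j)+B/n$.

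Let $v_i$ contain $\gamma_{i\pi}|N_\pi|$ copies of $\bar d(i,\pi)$ for each $\pi\in\Pi_0$. Then $\sum_if(v_i)\le5B$, while $\sum_{i,\pi}\gamma_{i\pi}\ge K/2$. So there is a facility $i$ with $\Phi:=\sum_\pi\gamma_{i\pi}>0$ and
$$f(v_i)/\Phi\le10B/K. \tag{12}$$
Every nonempty $Y\subseteq\{\pi\in\Pi_0:\gamma_{i\pi}>0\}$ gives a move $(i,Y)$. It remains to choose $Y$.

Suppose first that $f$ is an Orlicz–Lorentz norm. Put each $\pi$ in $Y$ with probability $\gamma_{i\pi}$. Let $v$ be the resulting vector and let $\theta:=f(v_i)$. By (1), the concavity of $W$, and (2),
$$\mathbb E\,\Lambda(g_\theta(v))\le\Lambda(g_\theta(v_i))\le\theta.$$
Thus $\mathbb E f(v)\le2f(v_i)$, whereas $\mathbb E|Y|=\Phi$. Some nonempty outcome therefore has price at most $2f(v_i)|Y|/\Phi\le20B|Y|/K$.

Now let $f$ be arbitrary. Among the proxies with positive weight $\gamma_{i\pi}$ and the same value $\bar d(i,\pi)$, shift weight from larger sets $N_\pi$ to smaller ones, until at most one weight lies strictly between 0 and 1. This preserves $\Phi$. It does not increase the weighted number of clients at any radius.

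Sort the new weights as $\gamma_1\ge\gamma_2\ge\cdots$, and choose $m$ to maximize $\mu:=m\gamma_m$. At most $\mu$ weights equal 1, and at most $L$ are fractional. Hence
$$\Phi\le\mu+\sum_{s=1}^L\frac\mu s\le\mu(2+\ln L).$$
Let $Y$ consist of the first $m$ proxies. At each radius, the vector of $(i,Y)$ has at most $1/\gamma_m$ times as many entries as $v_i$. By Observation 4(b) and (12), its price is at most
$$\lceil1/\gamma_m\rceil f(v_i)\le\frac{2m}{\mu}f(v_i)\le20(2+\ln L)\frac{Bm}{K}.\qquad◀$$

The next lemma shows that both outcomes of Algorithm 1 are correct.

▶ **Lemma 7.** *If Algorithm 1 returns (9), then (9) is valid for $\mathcal P$ and violated by the query point. Otherwise $1\le|S|\le k$, the selected moves have total price at most $6\eta B$, and every proxy $\pi$ is within distance $\frac98\Delta_\pi$ of $S$.*

**Proof.** Suppose the search fails. By Lemma 6 and Observation 5, every solution of cost at most $B$ avoids fewer than $K/2$ of the sets $F_\pi$ with $\pi\notin Z$. So (9) is valid. For the query point, (7) and $|Z|<2K$ give
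$$\sum_{\pi\notin Z}x(F_\pi)\le k-\tfrac34|Z|=|\Pi\setminus Z|-K+\tfrac14|Z|<|\Pi\setminus Z|-K/2.$$

If the search never fails, then $2K\le|Z|<3K$ at the end. At least $K$ proxies are closed, and the total price is at most $2\eta B|Z|/K\le6\eta B$.

A proxy that is not closed is within distance $R_\pi<\Delta_\pi/8$ of $S$. A closed proxy $\pi$ has a neighbor $\pi'$ in $T_\Pi$ at distance $\Delta_\pi$. This neighbor has the other color, so it is not closed. Moreover $R_{\pi'}<\Delta_{\pi'}/8\le\Delta_\pi/8$. ◀

For the correct guesses $\mathcal P$ is nonempty. Hence some query point is rounded, and the result is a feasible solution.

### Approximation guarantee

We begin with the costs that do not involve the norm.

▶ **Lemma 8.** *The opening cost is at most $8B$, and $M\sum_{e\in T}d_e\le40B$.*

**Proof.** The facilities $i_\pi$ are the cheapest members of disjoint sets, each of $x$-mass at least $3/4$. The first bound follows from (8).

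For the second, assume $|\Pi|\ge2$ and let $\lambda$ be the length of $T_\Pi$. Since $\sum_\pi\Delta_\pi\le2\lambda$, we have $\sum_\pi R_\pi\le\lambda/4$.

For $\tau>0$, join two proxies if their distance is at most $\tau$, and let $\kappa(\tau)$ be the number of components. Then $\lambda=\int_0^\infty(\kappa(\tau)-1)\,d\tau$. For each component, let $U$ be the set of points within distance $\tau/2$ of it. These sets are disjoint.

If $t\notin U$ and the component contains a proxy with $2R_\pi\le\tau$, then (6) gives $y(\delta(U))\ge3/4$. Hence
$$\sum_U y(\delta(U))\ge\tfrac34\big(\kappa(\tau)-1-|\{\pi:2R_\pi>\tau\}|\big).$$

Consider an edge $e$ whose ends are at distances $a$ and $b$ from $\Pi$. They first belong to a set $U$ at $\tau=2a$ and $\tau=2b$, respectively. They belong to the same set once $\tau\ge a+b+d_e$. So $e$ contributes at most $2d_ey_e$ to the integral of the left side.

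Integrating gives $2\sum_ed_ey_e\ge\frac34(\lambda-\lambda/2)$. The length of $T$ is therefore at most $\frac54\lambda\le\frac{20}3\sum_ed_ey_e$, and (8) completes the proof. ◀

The following lemma reduces the assignment cost to the cost of the tentative clusters.

▶ **Lemma 9.** *If the tentative clusters have total cost $A$, then the norms of the final clusters sum to at most $48(A+6\eta B)$.*

**Proof.** We claim that each client $j$ of a cluster with center $i$ satisfies
$$d(i,j)\le2\rho_j\qquad\text{and}\qquad\operatorname{dist}(j,S)\le44\rho_j.$$

Suppose $j\in N_\pi$ with $\pi\in Z$. Then $\rho_j\ge d(i,\pi)\ge\Delta_\pi/2$, so $d(i,j)\le\frac32\rho_j$. By Lemma 7, $\operatorname{dist}(j,S)\le(\frac14+\frac98)\Delta_\pi\le3\rho_j$.

For any other client, $\rho_j\ge\max\{d(i,j),R_j\}$. If $\pi(j)$ is not closed, then $\operatorname{dist}(j,S)\le9R_j$. If it is closed, then $j\notin N_{\pi(j)}$ implies $\Delta_{\pi(j)}<32R_j$. Lemma 7 then gives $\operatorname{dist}(j,S)\le8R_j+36R_j$. This proves the claim.

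Let $j_0$ be the chosen client of smallest allowance in the cluster. Each client $j$ of the cluster travels at most $d(j,i)+d(i,j_0)+\operatorname{dist}(j_0,S)\le48\rho_j$. The norms of the allowance vectors sum to at most $A+6\eta B$. By Observation 4(a), merging clusters at a common facility does not increase the sum of norms. ◀

We now analyze Algorithm 2. First, serving every piece separately loses only a polylogarithmic factor.

▶ **Lemma 10.** $\sum_Q r_Q\,\psi(|Q|)\le84L^4B$.

**Proof.** A configuration $c$ has at most $L$ slots, and each satisfies $r_\sigma\psi(n_\sigma)\le f(p_c)$. By (8),
$$\Psi:=\sum_\sigma x_\sigma r_\sigma\psi(n_\sigma)\le6LB.$$
Define the share of client $j$ as $s_j:=\sum_\sigma z'_{j\sigma}\,r_\sigma\psi(n_\sigma)/n_\sigma$. By (5), $\sum_js_j\le\Psi$.

If $j$ has type $(r,a,b)$, then the definition of the type and Observation 4(c) give
$$r\psi(a)/a\le16s_j,\qquad r\psi(b)/b\le8L^2s_j.$$
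By the first inequality, the pieces of size exactly $a$ contribute at most $16\Psi$ over all types.

A smaller piece $Q$ contributes at most $r\psi(b)+|Q|\,r\psi(b)/b$. The second terms sum to at most $8L^2\Psi$.

Charge the first term to the slots of radius $r$ and capacity $b$ used by the representative of $Q$. By (4), these have $x$-mass at least $1/(8L^2)$. Two representatives of one type are more than $2r$ apart, so they share no such slot. A slot determines $r$ and $b$, so it is charged by at most $L$ types. The first terms therefore sum to at most $8L^3\Psi$.

Since $L\ge2$, the total is at most $14L^3\Psi\le84L^4B$. ◀

▶ **Lemma 11.** *The tentative clusters of Algorithm 2 have expected total cost $O(B\log L)$.*

**Proof.** Suppose $\xi_{Q\sigma}>0$. Then $|Q|\le n_\sigma$ and $r_Q\le r_\sigma$. Some client of $Q$ is within distance $r_\sigma$ of $i_\sigma$, and $Q$ has diameter at most $4r_Q$. Also $\max\{R_j,B/n\}\le r_Q$ for all $j\in Q$, by (11). Hence $d^+(i_\sigma,j)\le5r_\sigma$ for all $j\in Q$.

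By Observation 4(b), the cluster of a sampled configuration $c$ costs at most $15f(p_c)$. One round therefore costs at most $90B$ in expectation.

Condition on $c$ being sampled and $Q$ applying to $\sigma\in c$. By (5), the expected number of clients in the other applicants is at most
$$\sum_{Q'}|Q'|\,\xi_{Q'\sigma}/x_c\le n_\sigma.$$
By Markov's inequality, $Q$ is accepted with conditional probability at least $1/2$. So $c$ accepts $Q$ with probability at least $\frac12\sum_{\sigma\in c}\xi_{Q\sigma}$.

These events are independent across configurations, and $\sum_\sigma\xi_{Q\sigma}\ge1/16$. Thus a round fails to accept $Q$ with probability at most $e^{-1/32}$, and all rounds fail with probability at most $L^{-4}$. In that case $Q$ costs at most $3r_Q\psi(|Q|)$. By Lemma 10, the expected total cost is at most $90B\lceil128\ln L\rceil+252B$. ◀

We turn to Algorithm 3. The next lemma bounds the final values $\alpha_j$.

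▶ **Lemma 12.** *Algorithm 3 runs in polynomial time, and at its end $\alpha(D)\le480B$.*

**Proof.** Fix $i$ and a nonempty set $C$, and let $v:=d^+(i,C)$. Choose an admissible $\theta$ with $f(v)\le\theta<2f(v)$. In the integral (1) for $\Lambda(g_\theta(v))$, the integrand is at least $W(|\beta|)$ on $(u_\beta/4,u_\beta/2]$. These intervals are disjoint for different blocks. By (2),
$$\operatorname{cost}(i,\theta,C)\le\theta+4\Lambda(g_\theta(v))\le5\theta\le10f(v). \tag{13}$$
Taking $C=\{j\}$ shows that $j$ is frozen once $\alpha_j\ge10\min_i d^+(i,j)$. So the number of phases is polynomial.

We claim that the final values satisfy $\alpha(C)\le2\operatorname{cost}(i,\theta,C)$ for every star. Otherwise fix $i$ and $\theta$, and take an inclusion-minimal violating set $C$. By minimality, every block satisfies $\alpha(\beta)>2u_\beta W(|\beta|)$, and $\alpha_j>2u_\beta w_{|\beta|}$ for all $j\in\beta$.

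Let $j^*$ maximize $\alpha_j$ over $C$. Since $\alpha(C)>2\theta\ge2B/n$, its value was doubled at least once. Just before its last doubling, $j^*$ was active, and every client of $C$ had at least half its final value. The star was therefore paid at that moment, so the phase could not have ended. This proves the claim. Together with (13), it gives
$$\alpha(C)\le20f(d^+(i,C))\qquad\text{for all }i\text{ and }C.$$

Fix $c$ with $x_c>0$. By (4) and (5), the numbers $z'_{j\sigma}/x_c$ for $\sigma\in c$ form a fractional capacitated bipartite matching of clients to slots. It is a convex combination of integral matchings. By (11), the client set $C$ of each has $f(d^+(i_c,C))\le f(p_c)$. Hence
$$\tfrac14\alpha(D)\le\sum_c\sum_{\sigma\in c}\sum_j\alpha_jz'_{j\sigma}\le20\sum_cx_cf(p_c)\le120B.\qquad◀$$

▶ **Lemma 13.** *The tentative clusters of Algorithm 3 have total cost at most $15\alpha(D)$.*

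**Proof.** Suppose $j$ is frozen by $X$, placed in the cluster of $P\in\mathcal M$, and booked to the block $\beta$. We show that
$$\alpha_j\ge u_\beta w_{|\beta|}\qquad\text{and}\qquad g_{\theta_P}\big(d^+(i_P,j)/5\big)\le u_\beta. \tag{14}$$

The block $\beta$ is paid and contains a client of $C_X$. Since $j$ was active when $X$ was recorded, $\alpha_j$ is the largest value in $C_X$. This gives the first inequality.

If $X$ is far, then $P=X'$, and (10) gives
$$d^+(i_P,j)\le2r_X+d^+(i_P,j_X)\le3d^+(i_P,j_X).$$
The second inequality follows because $j_X\in\beta$.

If $X$ is near, apply (10) through a client common to the outer blocks of $X$ and $X''$. This gives $d^+(i_{X''},j)\le3r_{X''}$. The star $X''$ is itself near and has partner $P$. Applying (10) again, through $j_{X''}$, gives $d^+(i_P,j)\le5r_{X''}$. Since $\theta_P\ge\theta_{X''}$,
$$g_{\theta_P}\big(d^+(i_P,j)/5\big)\le g_{\theta_{X''}}(r_{X''})\le u_\beta.$$
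This proves (14).

Let $J_\beta$ be the set of clients booked to $\beta$. They all lie in one cluster. By (2), (14), and the triangle inequality for $\Lambda$, the total cost is at most
$$5\Big(\sum_{P\in\mathcal M}\theta_P+\sum_\beta u_\beta W(|J_\beta|)\Big),$$
where $\beta$ ranges over all blocks of stars in $\mathcal M$ and the outer blocks of stars in $\mathcal N$. By concavity, $W(|J_\beta|)\le W(|\beta|)+|J_\beta|w_{|\beta|}$. So the expression in parentheses is at most
$$\sum_{P\in\mathcal M}\operatorname{cost}(P)+\sum_{\beta\text{ outer in }\mathcal N}u_\beta W(|\beta|)+\sum_\beta|J_\beta|\,u_\beta w_{|\beta|}.$$
The stars of $\mathcal M$ are paid and disjoint, and so are the outer blocks of $\mathcal N$. Hence each of the first two sums is at most $\alpha(D)$. The third is at most $\alpha(D)$ by (14). ◀

**Proof of Theorems 1 and 2.** By Lemmas 7–9, the correct guesses yield a feasible solution of cost at most $48B+48(A+6\eta B)$.

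For a general norm, $\eta=O(\log L)$. Repeat Algorithm 2 until $A$ is at most twice the bound obtained in Lemma 11. This takes at most two attempts in expectation. The cost is then $O(B\log L)=O(\log\log n)\cdot\mathsf{OPT}$.

For an Orlicz–Lorentz norm, $\eta=20$, and Lemmas 12 and 13 give $A=O(B)$. Every step is deterministic in this case. ◀

## 5 Integrality Gap Results

In this section all opening costs are zero, $M=0$, and $k=|F|$. The configuration LP has a variable $x_{i,C}\ge0$ for each $i\in F$ and $C\subseteq D$. It minimizes $\sum_{i,C}x_{i,C}f(d(i,C))$, subject to covering each client at least once and using each facility at most once.

Let $H\ge8$, $T:=2^H$, and $N:=T^2$. For $y\in\mathbb R^N_{\ge0}$ and $e\subseteq[N]$, write $y(e):=\sum_{a\in e}y_a$. We first construct a covering instance whose fractional cover cannot be divided cheaply into small parts.

▶ **Lemma 14.** *For every integer $m$ with $8\le m\le T$, there is a list $E$ of $T^5$ subsets of $[N]$, each of size at least $N/m$, with the following property. Suppose $y^1,\dots,y^m\in\mathbb R^N_{\ge0}$ satisfy $\max_u\|y^u\|_1\le m/8$ and $\sum_u\|y^u\|_1\le mH/8$. Then some $e\in E$ has $y^u(e)<1$ for every $u$.*

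**Proof.** Round all coordinates up to multiples of $1/N$. It suffices to handle the rounded tuples. They satisfy $\max_u\|y^u\|_1\le m/4$ and $\sum_u\|y^u\|_1\le mH/4$, and there are at most $T^{3T^3}$ of them.

Generate each set $e$ independently, including each element independently with probability $2/m$. Fix a rounded tuple. By Markov's inequality,
$$\Pr[y^u(e)\ge1]\le2\|y^u\|_1/m\le\tfrac12.$$
The events $y^u(e)<1$ are decreasing. Harris's inequality [10] states that decreasing events in a product space are positively correlated. Using $1-s\ge4^{-s}$ on $[0,\frac12]$, all $m$ events hold with probability at least $4^{-H/2}=1/T$.

The property therefore fails for this tuple with probability at most $e^{-T^4}$. By a Chernoff bound, a given set has fewer than $N/m$ elements with probability at most $e^{-T/4}$. Finally, $T^{3T^3}e^{-T^4}+T^5e^{-T/4}<1$ because $T\ge256$. ◀

**Proof of Theorem 3.** For $q=3,\dots,H$, let $E_q$ be the list given by Lemma 14 with $m=2^q$. Call its members *items*. Number all items $1,\dots,I$, with $E_H$ first, then $E_{H-1}$, and so on. We identify an item with its number. Note that $I\le T^6$, and put $\Gamma:=T^{13}$.

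*The norm.* Define a monotone norm on $\mathbb R^{E_q}$ by
$$h_q(b):=\min\{\|y\|_1:\ y\ge0,\ y(e)\ge|b_e|\text{ for all }e\in E_q\}.$$
It satisfies $\|b\|_\infty\le h_q(b)\le\|b\|_1$. Let $\phi_e(v)$ be $\Gamma^{-e}$ times the sum of the $\Gamma^{2e}$ largest absolute values in $v$. Then
$$f(v):=\max_q\,h_q\big((\phi_e(v))_{e\in E_q}\big)$$
is a monotone symmetric norm. Normalizing it does not affect the gap.

*The metric.* The facilities are the $T$ leaves of a complete binary tree of height $H$. Directly above each node $\nu$ of height $q\ge3$, insert a path of nodes $(\nu,e)$ for $e\in E_q$. Label $(\nu,e)$ by $\Gamma^{-e}$, and order the path so that labels increase upward. Each original internal node receives the label of the nearest inserted node above it.

Attach to each node $(\nu,e)$ a *bunch* of $T\Gamma^{2e}$ clients as leaves. The distance between two distinct leaves is the label of their lowest common ancestor. This is an ultrametric. The bunch $(\nu,e)$ is at distance $\Gamma^{-e}$ from the facilities below $\nu$, and at distance at least $\Gamma^{1-e}$ from all other facilities. Since $n\le T^2I\,\Gamma^{2I}$, we have $\log\log n=O(H)$.

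*A fractional solution.* The vector of one bunch of item $e$, served at distance $\Gamma^{-e}$, has $\phi_e=1$ and $\phi_{e'}\le T/\Gamma$ for every $e'\ne e$.

For a facility $u$ and $a\in[N]$, let $C_{u,a}$ be the union of the bunches $(\nu,e)$ such that $\nu$ is an ancestor of $u$ and $a\in e$. The distance vector of this cluster has
$$\phi_e\le\mathbf 1[a\in e]+IT/\Gamma\qquad\text{for every item }e.$$
Its norm is therefore at most $1+I^2T/\Gamma\le2$.

Give each pair $(u,C_{u,a})$ weight $1/N$. Each facility is used exactly once. A bunch $(\nu,e)$ at height $q$ is covered to the extent $2^q|e|/N\ge1$. So the LP value is at most $2T$.

*Integral solutions.* Let $c_u$ be the norm paid by facility $u$ in an integral solution. We show that $\sum_uc_u\ge(H-2)T/32$. We may assume $\sum_uc_u\le HT/16$.

Each bunch $(\nu,e)$ sends at least $\Gamma^{2e}$ clients to a single facility $u$. If $u$ were not below $\nu$, its distance vector would have $\phi_e\ge\Gamma$. Then $c_u\ge\Gamma$, contrary to the assumption. So $u$ is below $\nu$, and its distance vector has $\phi_e\ge1$.

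Fix $\nu$ of height $q$, and let $m=2^q$. For each of the $m$ facilities $u$ below $\nu$, take a minimizer $y^u$ in the definition of $h_q$ for its distance vector. Then $\|y^u\|_1\le c_u$, and every $e\in E_q$ has $y^u(e)\ge1$ for one of these facilities. By Lemma 14, either one of them has $c_u>m/8$, or their costs sum to more than $mH/8$.

By our assumption, the second alternative holds for at most half of the $T/m$ nodes of height $q$. Hence at least $T/2^{q+1}$ facilities have $c_u>2^q/8$. It follows that
$$\sum_uc_u=\int_0^\infty|\{u:c_u>\tau\}|\,d\tau\ \ge\ \sum_{q=3}^H\frac{2^q}{16}\cdot\frac{T}{2^{q+1}}=\frac{(H-2)T}{32}.$$
The integrality gap is thus at least $(H-2)/64=\Omega(\log\log n)$. ◀

By Observation 5, the same fractional solution gives a feasible point of (3)–(8) with $B=O(\mathsf{OPT}/\log\log n)$. So no rounding of those constraints can improve the order of the ratio in Theorem 1.

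## References

[1] F. Abbasi, M. Adamczyk, M. Bosch-Calvo, J. Byrka, F. Grandoni, K. Sornat, and A. Tinguely. An $O(\log\log n)$-approximation for submodular facility location. In *ICALP*, 2024.

[2] H.-C. An and M.-J. Kao. On the connected minimum sum of radii problem. In *ISAAC*, 2024. doi:10.4230/LIPIcs.ISAAC.2024.7.

[3] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[4] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*, 2019. arXiv:1811.05022.

[5] M. Charikar, S. Guha, É. Tardos, and D. B. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *J. Comput. Syst. Sci.*, 65(1):129–149, 2002.

[6] M. Charikar and R. Panigrahy. Clustering to minimize the sum of cluster diameters. *J. Comput. Syst. Sci.*, 68(2):417–441, 2004.

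[7] F. Grandoni, A. Gupta, and J. Yadav. A PTAS for the minimum sum of radii problem. arXiv:2612.20647, 2026.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] A. Gupta, J. Kleinberg, A. Kumar, R. Rastogi, and B. Yener. Provisioning a virtual private network: a network design problem for multicommodity flow. In *STOC*, 2001.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[11] M. G. Herold, E. Kipouridis, and J. Spoerhase. Clustering to minimize cluster-aware norm objectives. In *SODA*, 2025. arXiv:2410.24104.

[12] M. G. Herold, E. Kipouridis, and J. Spoerhase. A broader view on clustering under cluster-aware norm objectives. arXiv:2512.06211, 2025.

[13] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48(2):274–296, 2001.

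[14] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *STOC*, 1997.

[15] C. Swamy and A. Kumar. Primal-dual algorithms for connected facility location problems. *Algorithmica*, 40(4):245–269, 2004.
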